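\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage{amsfonts,amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Random order breaks the $3/4$ barrier for online max-sat}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When the variables of a formula arrive in adversarial order, $\frac34$ is the best approximation ratio that a randomized online algorithm can achieve for max-sat, even if each variable arrives with a full description of its clauses. We show that this barrier does not survive a random arrival order. We give a polynomial time algorithm with ratio $0.7502$ for weighted max-sat in the random order model. It uses only the clause information that Johnson's algorithm uses. It follows that randomized priority algorithms beat $\frac34$, as do polynomially many deterministic priority algorithms run in parallel. The main tool is a greedy rule that converts a solution for the first variables, found in hindsight, into irrevocable decisions for the later ones. Given unbounded time, the same tool obtains a constant fraction of the optimal advantage over a random assignment for \emph{every} quadratic objective on the Boolean cube, and it beats $\frac78$ for exact max-3-sat. In contrast, for exact max-$k$-sat with $k\ge8$, random order does not improve upon the naive randomized algorithm when the signs of future literals are hidden.
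\end{abstract}

\section{Introduction}

How good an assignment can be found by looking at the variables of a formula one at a time and setting each of them irrevocably? Several simple randomized algorithms of this kind achieve a $\frac34$ approximation for max-sat \cite{PS11,vZ11,BFNS12,PSWZ17}. Pena and Borodin \cite{PB16} asked how much is gained by extending the online framework. They proved that keeping subexponentially many assignments in parallel does not improve upon $\frac34$ when the signs of future literals are hidden. They left open the power of complete clause descriptions, and the power of priority algorithms that are randomized or have large width. Lalani \cite{Lalani26} recently showed that complete clause descriptions do not help a randomized online algorithm, and asked whether they help when the variables arrive in random order.

We answer this question affirmatively, and our algorithm does not need the complete descriptions. As far as we know, it is the first algorithm to beat $\frac34$ in any of the online, random order or priority models.

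The natural way to use a random order is to treat the first variables as a sample, solve the sampled instance, and imitate that solution on the remaining variables. The difficulty is that in an arbitrary weighted instance, a good solution for the sample may say nothing about the rest. We bound this overfitting by the fluctuations that a random assignment creates at the unassigned variables. These same fluctuations can be turned into profit by a second algorithm that needs no sample. A random choice between the two algorithms therefore always gains something.

We end this section with a summary of the results. Section~\ref{sec:prelim} defines the models and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:poly} develops the sampling method for polynomial objectives. Section~\ref{sec:maxsat} applies it to max-sat and proves the inapproximation bounds. Open problems are collected in Section~\ref{sec:conclusion}.

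\subsection{Our results}

\begin{itemize}
\item Weighted max-sat has a randomized polynomial time $0.7502$ approximation in the random order model (ROM) with input model~1, the model of Johnson's algorithm (Theorem~\ref{thm:main}).

\item A randomized fixed priority algorithm achieves the same ratio. Non-uniformly, the best of $O(L)$ deterministic fixed priority algorithms achieves $0.7501$ on inputs of $L$ bits (Corollary~\ref{cor:priority}).

\item Maximizing a quadratic polynomial with no constant term over $\{-1,1\}^n$ has a constant approximation ratio in ROM. The coefficients may have any signs and magnitudes (Theorem~\ref{thm:quadratic}).

\item On simple unweighted graphs of average degree at least $d$, max-cut has a $1-O(d^{-1/3})$ approximation in ROM (Corollary~\ref{cor:cut}).

\item Exact max-3-sat has a ROM approximation ratio strictly greater than $\frac78$, the threshold for NP-hardness (Theorem~\ref{thm:3sat}).

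\item In input model~2, no ROM algorithm beats $\frac78$ for exact max-2-sat, and none beats $1-2^{-k}$ for exact max-$k$-sat with $k\geq 8$ (Theorem~\ref{thm:lower}).
\end{itemize}

The algorithms in the third, fourth and fifth items solve their sample by exhaustive search, which the models permit. We have not tried to optimize the constants.

\section{Preliminaries: problems, input and algorithmic models}
\label{sec:prelim}

\subsection{The max-sat problem}

An instance consists of a set $V$ of $n$ variables and a collection of named clauses $C$ with weights $w_C\ge0$. The $|C|\ge1$ literals of a clause involve distinct variables. We write $W$ for the total weight and $\OPT$ for the largest weight that an assignment satisfies. In exact max-$k$-sat every clause has length $k$. An algorithm has approximation ratio $c$ if its expected satisfied weight is at least $c\cdot\OPT$ on every instance.

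Each variable arrives with a data item and must be assigned before the next one arrives. We use the input models of \cite{PB16}.

\textbf{Model 1:} The item lists the name, weight and length of every clause containing the variable, and the sign of the variable in that clause.

\textbf{Model 2:} The item also names the other variables of these clauses.

\textbf{Model 3:} The item also gives the signs of those other variables.

\subsection{The random order and priority models}

In ROM an adversary fixes the instance, and the variables then arrive in a uniformly random order. As in the secretary problem, we assume that the algorithm knows $n$. It can therefore draw $n$ independent uniform numbers from $[0,1]$ and give the $i$th smallest to the $i$th arrival. From now on we thus assume that the variables have independent uniform \emph{arrival times} $t_v\in[0,1]$, and that $t_v$ is revealed when $v$ arrives. We write $V[s,t)$ for the set of variables with $s\le t_v<t$.

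A fixed priority algorithm \cite{BNR03} chooses an ordering of all possible data items and receives the actual items in that order. A randomized one can draw an arrival time for each possible variable name and order the items by these times. It can then run any of our ROM algorithms, and it does not need to know $n$.

\subsection{Online polynomial maximization}

Let $f$ be a multilinear polynomial on $\mathbb{R}^V$ with $f(0)=0$. We write $f_i$ for its homogeneous part of degree $i$ and $\OPT(f)$ for its maximum over $\{-1,1\}^V$. When $v$ arrives, the algorithm learns the coefficients of the monomials that consist of $v$ and earlier variables. It must then choose $y_v\in[-1,1]$, and its final value is $f(y)$.

Multilinearity has two consequences that we use throughout. First, $\partial_vf(z)$ does not depend on $z_v$, and adding $t$ to $z_v$ adds $t\,\partial_vf(z)$ to $f(z)$. Second,
\begin{equation}\label{eq:multi}
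\E f(z)=f(\E z)\quad\text{if the coordinates of $z$ are independent.}
\end{equation}
By \eqref{eq:multi}, fractional decisions are only a convenience. We can round each $y_v$ at once, with a fresh coin, to a sign with mean $y_v$, while basing later decisions on the unrounded values. This preserves the expected value.

For max-sat we encode true as $1$ and false as $-1$, so that a literal is $l=\pm x_v$. The satisfied weight is
\[
F(x)=\sum_Cw_C\Big(1-\prod_{l\in C}\frac{1-l}{2}\Big).
\]
Here $F(0)$ is the value of the naive randomized algorithm. Input model~1 reveals the coefficient of each monomial of $F-F(0)$ by the time its last variable arrives.

If $f$ has degree at most two, we call it \emph{quadratic} and write $f_2(x)=\sum_{\{u,v\}}a_{uv}x_ux_v$, with $a_{uv}=a_{vu}$ and $a_{uu}=0$. A maximizer $x^*$ of such an $f$ satisfies $f(x^*)\ge f(-x^*)$. Hence $f_1(x^*)\ge0$ and
\begin{equation}\label{eq:scale}
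f(sx^*)\ge s^2\,\OPT(f)\qquad(0\le s\le1).
\end{equation}

For a vector $z$ and a set $B\subseteq V$, the vector $z_B$ agrees with $z$ on $B$ and is zero elsewhere. The letters $\sigma$ and $\varepsilon$ denote uniformly random vectors in $\{-1,1\}^V$, independent of each other and of the arrival times. We set $\sgn 0=1$.

\section{Related work}
\label{sec:related}

Johnson's deterministic algorithm \cite{Johnson74} has ratio $\frac23$ \cite{CFZ99}. The first online $\frac34$ approximation is due to Poloczek and Schnitger \cite{PS11}, and simpler ones followed \cite{vZ11,BFNS12,PSWZ17}. Poloczek \cite{Poloczek11} proved that in input model~2 no randomized online algorithm exceeds $\frac34$ and no deterministic adaptive priority algorithm reaches it. Pena and Borodin \cite{PB16} reached $\frac34$ deterministically with linear width and showed that exceeding it in model~2 takes exponential width. Lalani's $\frac34$ bound \cite{Lalani26} holds in model~3, even when the arrival order (and hence $n$) is announced in advance. For priority branching trees (pBT) with one fixed order, Alekhnovich et al.\ \cite{ABBIMP11} showed that exceeding $\frac{21}{22}$ takes exponential width.

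In ROM, Costello, Shapira and Tetali \cite{CST11} showed that Johnson's algorithm improves upon $\frac23$, while the greedy max-cut algorithm does not asymptotically improve upon $\frac12$. Johnson's algorithm remains below $\frac34$ in ROM \cite{PS11}. The best ratio known in ROM was therefore the $\frac34$ inherited from the adversarial case. Offline, semidefinite programming does considerably better than our algorithm \cite{GW95,AW02,ABZ05}, and it is NP-hard to beat $\frac78$ even for exact max-3-sat \cite{Hastad01}. We use one offline result, due to Goemans and Williamson \cite{GW95}: given nonnegatively weighted equations of the form $x_ux_v=\pm1$, a randomized polynomial time algorithm finds signs that satisfy, in expectation, at least $0.878$ times the optimal weight.

Solving a sample and extending the solution greedily is a standard approach to dense instances \cite{GGR98}. The work closest to ours in technique is that of Mathieu and Schudy \cite{MS08}. They analyze a random order greedy algorithm for dense instances by following a fictitious solution that extrapolates the decisions made so far. Barak et al.\ \cite{BHHS11} proved subsampling theorems for nearly regular instances of large degree. The sum of the Euclidean lengths of the columns of a matrix, which is the error term in our Theorem~\ref{thm:additive}, appears in the sampling bounds of Rudelson and Vershynin \cite{RV07}.

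We borrow several other ideas. Responding greedily to a random partial assignment goes back to Shearer \cite{Shearer92} and is used for bounded degree instances in \cite{BMO15}. The random signs in Section~\ref{sec:constant} play a role like that of the perturbation of Kalai and Vempala \cite{KV05}, and keeping the objective inside the maximum in Lemma~\ref{lem:drift} resembles offset Rademacher complexity \cite{LRS15}. Lemma~\ref{lem:potential} combines potential arguments in the style of \cite{vZ11,PSWZ17} with the linear rounding functions of \cite{GW94,AW02}. Mixing a baseline algorithm with one designed for its tight instances was used for online correlation clustering by Mathieu, Sankur and Schudy \cite{MSS10}.

\section{Polynomial maximization results}
\label{sec:poly}

We first describe the sampling algorithm and prove one inequality about it that holds in every degree. We then derive an additive guarantee and a multiplicative guarantee.

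\subsection{Replacing a sample by online decisions}

Algorithm~\ref{alg:fade} gives the sample $S$ a \emph{virtual} assignment $x$, which is never output. Each later variable responds greedily to a hybrid of the real decisions and the virtual ones. The virtual part fades linearly to zero, so that in the end the hybrid is the real assignment. The parameters satisfy $\rho\ge0$, $\delta,\beta>0$, $\rho+2\delta+\beta\le1$ and $0<\lambda\le1$.

\begin{algorithm}[h]
\caption{Fade$(\rho,\delta,\beta,\lambda)$}\label{alg:fade}
\begin{algorithmic}[1]
\State Let $\tau_0=\rho+\delta$ and $\tau_1=\tau_0+\beta$.
\State For $v\in R=V[0,\rho)$, set $y_v=\sigma_v$. Write $g(h)=f(\sigma_R+h)$.
\State For $v\in S=V[\rho,\tau_0)$, set $y_v=0$.
\State At time $\tau_0$, choose a vector $x\in[-\lambda,\lambda]^V$ supported on $S$.\label{step:choose}
\State For $\tau_0\le\tau\le\tau_1$, define the hybrid $h^\tau=y_{V[\tau_0,\tau)}+\frac{\tau_1-\tau}{\delta}\,x$.
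\State For $v\in V[\tau_0,\tau_1)$, set $y_v=\lambda\sgn\partial_vg(h^{t_v})$.
\State For all remaining $v$, set $y_v=0$.
\end{algorithmic}
\end{algorithm}

Step~\ref{step:choose} may use any rule, possibly randomized, that depends only on what has been seen by time $\tau_0$. The vector $\sigma_R+h^{t_v}$ is supported on variables that precede $v$, so $\partial_vg(h^{t_v})$ is known when $v$ arrives.

Let $\Phi(\tau)=\E\,g(h^\tau)$. Then $\Phi(\tau_0)=\E\,g(\beta x/\delta)$ and $\Phi(\tau_1)=\E f(y)$. To bound the decrease of $\Phi$ we need the following form of the contraction principle \cite{LT91}. We include its standard proof.

\begin{lemma}\label{lem:contraction}
Let $P$ and $L_v$ $(v\in B)$ be continuous real functions on a compact set $H$. Then
\[
\E\max_{h\in H}\Big[P(h)+\sum_{v\in B}\varepsilon_v|L_v(h)|\Big]\le
\E\max_{h\in H}\Big[P(h)+\sum_{v\in B}\varepsilon_vL_v(h)\Big].
\]
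\end{lemma}
\begin{proof}
We remove the absolute values one at a time. After conditioning on the other signs and absorbing their terms into $P$, there is a single function $L$. Twice the left side is then
\[
\max_{h,h'}\big[P(h)+P(h')+|L(h)|-|L(h')|\big]\le\max_{h,h'}\big[P(h)+P(h')+|L(h)-L(h')|\big].
\]
Since $h$ and $h'$ can be exchanged, the last absolute value can be dropped. What remains is twice the right side.
\end{proof}

The idea of the analysis is to compare the sample with the variables that are about to arrive. For $\tau\in[\tau_0,\tau_1]$ let $B_\tau=S\cup V[\tau,\tau+\delta)$. Let $H_\tau$ be the box of vectors $h$ such that
\[
|h_u|\le\lambda\ \text{ on }V[\tau_0,\tau),\qquad
|h_u|\le\lambda\,\frac{\tau_1-\tau}{\delta}\ \text{ on }B_\tau,\qquad
h_u=0\ \text{ elsewhere.}
\]
This box contains $h^\tau$, but it does not reveal which members of $B_\tau$ belong to the sample.

\begin{lemma}\label{lem:drift}
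The function $\Phi$ is absolutely continuous. For every $\eta\ge0$ and almost every $\tau\in[\tau_0,\tau_1]$,
\[
\eta\,\Phi(\tau)-\frac{\delta}{\lambda}\,\Phi'(\tau)\le
\E\max_{h\in H_\tau}\Big[\eta\,g(h)+\sum_{v\in B_\tau}\varepsilon_v\,\partial_vg(h)\Big].
\]
\end{lemma}
\begin{proof}
Between arrivals, $g(h^\tau)$ has derivative $-\frac1\delta\sum_{v\in S}x_v\partial_vg(h^\tau)$. When $v$ arrives, it jumps by $\lambda|\partial_vg(h^{t_v})|$.

Fix $v$ and $\tau$. The execution before time $\tau$ is the same for all values $t_v\ge\tau$. Hence
\[
m_v(\tau)=\E\big[\,|\partial_vg(h^\tau)|\;\big|\;t_v=s\,\big]
\]
is the same for all $s\ge\tau$. Taking $s=\tau$ to compute the expected jumps, we get
\[
\Phi(t)-\Phi(\tau_0)=\int_{\tau_0}^{t}\Big(\lambda\sum_{v\in V}m_v(\tau)-\frac1\delta\,\E\sum_{v\in S}x_v\partial_vg(h^\tau)\Big)d\tau .
\]
The integrand is bounded, so $\Phi$ is absolutely continuous. Integrating instead over $s\in[\tau,\tau+\delta)$, an interval contained in $[0,1]$, we get
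\[
\delta\sum_{v\in V}m_v(\tau)=\E\sum_{v\in V[\tau,\tau+\delta)}|\partial_vg(h^\tau)|.
\]
Put $\xi_v=1$ for $v\in S$ and $\xi_v=-1$ for $v\in V[\tau,\tau+\delta)$. Since $|x_v|\le\lambda$ and $h^\tau\in H_\tau$, for almost every $\tau$ we have
\begin{align*}
\eta\,\Phi(\tau)-\frac\delta\lambda\,\Phi'(\tau)
&\le\E\Big[\eta\,g(h^\tau)+\sum_{v\in B_\tau}\xi_v|\partial_vg(h^\tau)|\Big]\\
&\le\E\max_{h\in H_\tau}\Big[\eta\,g(h)+\sum_{v\in B_\tau}\xi_v|\partial_vg(h)|\Big].
\end{align*}
Now condition on $\sigma$ and on the sets $R$, $V[\tau_0,\tau)$ and $B_\tau$. This fixes $g$ and $H_\tau$. The two intervals defining $B_\tau$ are disjoint and have equal length, so the $\xi_v$ are independent uniform signs. Lemma~\ref{lem:contraction} completes the proof.
\end{proof}

\subsection{Additive bounds for quadratic objectives}

For a quadratic $f$ and $0\le p\le1$, define
\[
\Gamma(p)=\sum_{u\in V}\E\,\Big|\sum_{v\in V[0,p)}a_{uv}\sigma_v\Big|.
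\]
This is the total fluctuation of the partial derivatives of $f$ when a $p$ fraction of the variables is set at random. The next lemma shows that it bounds the loss of Fade.

\begin{lemma}\label{lem:loss}
If $f$ is quadratic, then Fade$(0,\delta,\beta,1)$ satisfies
\[
\E f(y)\ge\E f(\beta x/\delta)-\frac{3\beta^2}{2\delta}\,\Gamma(2\delta).
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:drift} with $\eta=0$. Here $g=f$ and $\partial_vf(h)=\partial_vf(0)+\sum_ua_{uv}h_u$. The terms $\varepsilon_v\partial_vf(0)$ do not involve $h$ and have mean zero. If $r_u$ is the bound on $|h_u|$ in the box $H_\tau$, we obtain
\[
-\delta\,\Phi'(\tau)\le\sum_u\E\Big[r_u\,\Big|\sum_{v\in B_\tau}a_{uv}\varepsilon_v\Big|\Big].
\]
The number $r_u$ depends only on $t_u$. The inner sum does not depend on $t_u$, because $a_{uu}=0$. Moreover, $\E r_u=(\tau-\tau_0)+2(\tau_1-\tau)$, and $B_\tau$ is distributed as $V[0,2\delta)$. The right side is therefore $\big((\tau-\tau_0)+2(\tau_1-\tau)\big)\Gamma(2\delta)$. Its integral over $[\tau_0,\tau_1]$ is $\frac32\beta^2\,\Gamma(2\delta)$.
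\end{proof}

\begin{theorem}\label{thm:additive}
For every $0<\delta<\frac12$ there is a ROM algorithm such that, for every quadratic $f$,
\[
\E f(y)\ge(1-2\delta)^2\Big(\OPT(f)-\frac{3}{\sqrt{2\delta}}\sum_u\Big(\sum_va_{uv}^2\Big)^{1/2}\Big).
\]
\end{theorem}
\begin{proof}
Take $\beta=1-2\delta$ and let $x$ maximize $f(\beta x/\delta)$. The restriction $x^*_S$ of an optimal solution is a candidate for $x$. By \eqref{eq:multi} and \eqref{eq:scale}, $\E f(\beta x/\delta)\ge f(\beta x^*)\ge\beta^2\,\OPT(f)$. By Cauchy--Schwarz, $\Gamma(2\delta)\le\sum_u(2\delta\sum_va_{uv}^2)^{1/2}$. Now apply Lemma~\ref{lem:loss}.
\end{proof}

\begin{corollary}\label{cor:cut}
For every $d\ge1$ there is a ROM algorithm with ratio $1-O(d^{-1/3})$ for max-cut on simple unweighted graphs of average degree at least $d$. The same holds if each edge specifies whether it should be cut or uncut.
\end{corollary}
\begin{proof}
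With $m$ edges the objective is $m/2+f$, where $a_{uv}=\pm\frac12$ on the edges. We have $0\le\OPT(f)\le m/2$ and $\sum_u\frac12\sqrt{\deg u}\le m/\sqrt d$. Take $\delta=d^{-1/3}/4$.
\end{proof}

In adversarial order, the graphs of \cite{Lalani26} limit the second version of this problem to $\frac12+O(d^{-1/2})$.

When $\Gamma$ is large we use a different algorithm, which we call \emph{Tilt}. Write $u\prec v$ if $u$ arrives before $v$. Tilt sets
\[
y_v=\tfrac{19}{20}\,\sigma_v+\tfrac1{20}\,z_v,\qquad\text{where}\quad z_v=\sgn\sum_{u\prec v}a_{uv}\sigma_u .
\]

\begin{lemma}\label{lem:tilt}
Tilt satisfies $\E f_2(y)\ge\frac{19}{600}\,\Gamma(\frac23)-\frac1{400}\sum_{\{u,v\}}|a_{uv}|$.
\end{lemma}
\begin{proof}
We have $f_2(y)=\sum_vy_v\sum_{u\prec v}a_{uv}y_u$. Given the order, $\sigma_v$ is independent of the inner sum. Thus
\[
\E f_2(y)=\frac1{20}\sum_v\E\Big[z_v\sum_{u\prec v}a_{uv}\big(\tfrac{19}{20}\sigma_u+\tfrac1{20}z_u\big)\Big]
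\ge\frac{19}{400}\int_0^1\Gamma(p)\,dp-\frac1{400}\sum_{\{u,v\}}|a_{uv}|,
\]
where the integral comes from conditioning on $t_v=p$. Given the set $V[0,\frac23)$ and its signs, the expectation of $\sum_{v\in V[0,p)}a_{uv}\sigma_v$ is $\min\{1,\frac32p\}$ times the corresponding sum over $V[0,\frac23)$. By Jensen's inequality, $\Gamma(p)\ge\min\{1,\frac32p\}\,\Gamma(\frac23)$. The integral is therefore at least $\frac23\Gamma(\frac23)$.
\end{proof}

\subsection{A constant ratio for all quadratic objectives}
\label{sec:constant}

The preceding bounds suffice for Theorem~\ref{thm:main}. They do not give a constant ratio for $f$ itself, since $\OPT(f)$ can be much smaller than $\Gamma$, as it is for max-cut on a complete graph. For this purpose we use the random block $R$ and a small $\lambda$. The fluctuations then become part of the value of the sample, and the loss is a small fraction of that value. We allow degree three for later use.

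\begin{lemma}\label{lem:perturb}
Fix $\lambda,s\in(0,1]$. For $f$ of degree at most three, define
\[
G(t)=\E\max_{h\in[-\lambda,\lambda]^V}f\big(t(\sigma+h)\big),\qquad K=\sum_u\E\,|\partial_uf_3(\sigma)|.
\]
There is a ROM algorithm such that, for every such $f$,
\[
\E f(y)\ge e^\lambda\,G(s/4)-(e^\lambda-1)\big(G(s)+\lambda K\big).
\]
\end{lemma}
\begin{proof}
It suffices to treat $s=1$. For general $s$ we apply that case to $z\mapsto f(sz)$, which replaces $K$ by $s^3K\le K$, and multiply the decisions by $s$. Run Fade$(\frac14,\frac14,\frac14,\lambda)$, choosing $x$ to maximize $g(x)$.

We first bound the initial value. Let $h^*=h^*(\sigma)$ attain the maximum in $G(\frac14)$. Then $h^*_S$ is a candidate for $x$. Given $\sigma$, the coordinates of $\sigma_R+h^*_S$ are independent and have means $(\sigma_v+h^*_v)/4$. By \eqref{eq:multi}, $\Phi(\tau_0)\ge G(\frac14)$.

Next we apply Lemma~\ref{lem:drift} with $\eta=1$. For all vectors $z$ and $w$,
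\[
f(z)+\sum_vw_v\partial_vf(z)=f(z+w)-f_2(w)-f_3(w)-\sum_uz_u\partial_uf_3(w).
\]
Take $z=\sigma_R+h$ and $w=\varepsilon_{B_\tau}$. The terms $f_2(w)$, $f_3(w)$ and $\sum_{u\in R}\sigma_u\partial_uf_3(w)$ do not involve $h$ and have mean zero. Hence
\[
\Phi(\tau)-\frac{\Phi'(\tau)}{4\lambda}\le
\E\max_{h\in[-\lambda,\lambda]^V}f(\sigma_R+\varepsilon_{B_\tau}+h)+\lambda\sum_u\E\,|\partial_uf_3(\varepsilon_{B_\tau})|.
\]
Fill the zero coordinates of $\sigma_R+\varepsilon_{B_\tau}$ in the first term, and those of $\varepsilon_{B_\tau}$ in the second, with fresh uniform signs. By \eqref{eq:multi} and Jensen's inequality, neither term decreases. So the right side is at most $M=G(1)+\lambda K$.

It follows that $e^{-4\lambda\tau}(\Phi(\tau)-M)$ is nondecreasing. As $\tau_1-\tau_0=\frac14$, we conclude that $\Phi(\tau_1)\ge M+e^\lambda(G(\frac14)-M)$.
\end{proof}

\begin{theorem}\label{thm:quadratic}
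There is a ROM algorithm with $\E f(y)\ge\OPT(f)/30000$ for every quadratic $f$.
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:perturb} with $s=1$ and $\lambda=\frac1{25}$. Here $K=0$. Let $z=\sigma+h^*(\sigma)$ attain the maximum in $G(1)$. The vector $-z$ is feasible in the same maximization for $-\sigma$, which is also uniform. Hence $\E f(-z)\le G(1)=\E f(z)$, that is, $\E f_1(z)\ge0$. This gives
\[
G(\tfrac14)\ge\E f(z/4)=\tfrac14\E f_1(z)+\tfrac1{16}\E f_2(z)\ge\tfrac1{16}G(1).
\]
Also $G(1)\ge\E f(\sigma+\lambda x^*)=f(\lambda x^*)\ge\lambda^2\,\OPT(f)$, by \eqref{eq:multi} and \eqref{eq:scale}. Therefore
\[
\E f(y)\ge\big(1-\tfrac{15}{16}e^{1/25}\big)G(1)\ge\frac{0.024}{625}\,\OPT(f)\ge\frac{\OPT(f)}{30000}.\qedhere
\]
\end{proof}

Thus, for every weighted Boolean constraint satisfaction problem with at most two variables per constraint, a ROM algorithm obtains a constant fraction of the optimal advantage over a random assignment. In particular, it beats $\frac12$ for max-cut on arbitrary weighted graphs.

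\section{Max-sat results}
\label{sec:maxsat}

We first give an online algorithm whose guarantee exceeds $\frac34$ on every type of optimally satisfied clause except one. The exception is a clause of length two in which the optimal assignment makes exactly one literal true. These clauses are what Fade and Tilt can handle. We then turn to exact max-3-sat and to inapproximation bounds.

\subsection{An online algorithm that is tight on only one type of clause}

For $0\le j\le r$, define $\psi(r,j)$ by the following table.
\[
\begin{array}{c|cccc}
 & r=0 & r=1 & r=2 & r\ge3\\ \hline
j=0 & 1 & 0.9 & 0.81 & 0.73\\
j=1 & & 0.1 & 0.25 & 0.28\\
j\ge2 & & & 0.01 & 0.28
\end{array}
\]

\begin{lemma}\label{lem:potential}
There is a randomized polynomial time online algorithm in input model~1 with the following property. For every arrival order and every assignment $x^*$, the expected weight of falsified clauses is at most $\sum_Cw_C\,\psi(|C|,j_C)$, where $j_C$ is the number of literals of $C$ that are true under $x^*$.
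\end{lemma}
\begin{proof}
During the execution, charge $w_C\psi(r,j)$ to each clause $C$ that is not yet satisfied. Here $r$ is the number of its unassigned literals, and $j$ is the number of these that are true under $x^*$. The total charge starts at the claimed bound and ends at the falsified weight. We show that each variable can be set, without knowing $x^*$, so that the expected charge does not increase.

Consider a clause that is not yet satisfied and has $r$ unassigned literals, including a literal of the current variable. Let $e\in\{0,1\}$ indicate whether that literal is true under $x^*$, and suppose that we make it false with probability $s$. The expected change in the charge, per unit of weight, is at most
\[
\Delta_r(s,e)=\max_{0\le j<r}\big[s\,\psi(r-1,j)-\psi(r,j+e)\big].
\]
We claim that for $0\le p\le1$ and $s=0.9-0.8p$,
\begin{equation}\label{eq:key}
p\,\Delta_r(s,1)+(1-p)\,\Delta_r(s,0)\le0 .
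\end{equation}
Equivalently, for all $0\le i,j<r$,
\[
(0.9-0.8p)\big[p\,\psi(r-1,i)+(1-p)\,\psi(r-1,j)\big]\le p\,\psi(r,i+1)+(1-p)\,\psi(r,j).
\]
If $i\ge j$, the left side is a product of two nonincreasing linear functions of $p$, so it is convex. It is then enough to check $p=0$ and $p=1$. These cases say that $0.9\,\psi(r-1,j)\le\psi(r,j)$ and $0.1\,\psi(r-1,i)\le\psi(r,i+1)$, which can be read from the table. If $i<j$, there are three cases.
\begin{itemize}
\item For $r=2$, the left side is $s(1-s)$ and the right side is $0.25$.
\item For $r=3$, the left side is at most $(0.9-0.8p)(0.25+0.56p)<0.277$ and the right side is $0.28$.
\item For $r\ge4$, the left side is at most $(0.9-0.8p)(0.28+0.45p)<0.275$ and the right side is $0.28$.
\end{itemize}
This proves \eqref{eq:key}.

The algorithm sets the current variable $v$ to true with probability $0.1+0.8p$, where $p$ is chosen as follows. Let $D_1(p)$ be the sum of the bounds $w_C\Delta_r(s,e)$ over the unsatisfied clauses containing $v$, computed as if $v$ were true in $x^*$. Let $D_0(p)$ be the same sum, computed as if $v$ were false. Apply \eqref{eq:key} with $p$ to the positive occurrences of $v$ and with $1-p$ to the negative ones. This gives
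\[
p\,D_1(p)+(1-p)\,D_0(p)\le0\qquad(0\le p\le1).
\]
In particular, $D_0(0)\le0$ and $D_1(1)\le0$. We want a $p$ at which both functions are nonpositive. If neither $p=0$ nor $p=1$ works, then $D_1-D_0$ is positive at $0$ and negative at $1$. It vanishes at some $p$, and there $D_0(p)=D_1(p)\le0$.

Both functions are determined by model~1 information. They are piecewise linear with a bounded number of pieces, since $\Delta_r$ is the same for all $r\ge4$. So $p$ can be found in polynomial time.
\end{proof}

\subsection{Beating $\frac34$ in random order}

\begin{theorem}\label{thm:main}
There is a randomized polynomial time ROM algorithm for weighted max-sat with approximation ratio at least $0.7502$. It uses input model~1.
\end{theorem}
\begin{proof}
A clause $l\vee l'$ of length two has value $\frac34+\frac14(l+l')-\frac14ll'$. Let
\[
q(x)=-\frac14\sum_{C=(l\vee l')}w_C\,ll',
\]
where the sum is over the clauses of length two. Input model~1 reveals $q$ online. We run Algorithm~\ref{alg:main}.

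\begin{algorithm}[h]
\caption{Random Order Max-Sat}\label{alg:main}
\begin{algorithmic}[1]
\State Before the first arrival, draw a uniform sign $\chi$ and choose one of three branches.
\State With probability $0.66$, run the algorithm of Lemma~\ref{lem:potential}.
\State With probability $0.32$, run Tilt on $q$.
\State With probability $0.02$, run Fade$(0,\frac13,\frac13,1)$ on $q$. To choose $x$, form the equation $ll'=-1$ with weight $w_C$ for each clause $C=(l\vee l')$ with both variables in $S$, and run the Goemans--Williamson algorithm.
\State In the last two branches, give each variable $v$ a random sign with mean $\chi y_v$.
\end{algorithmic}
\end{algorithm}

Fix an optimal assignment $x^*$. Let $W'$ be the weight of the clauses of length two that have exactly one true literal under $x^*$, and let $W''$ be the weight of the other clauses of length two.

In the last two branches, the sign $\chi$ makes each literal true with probability $\frac12$ and does not affect $q$. In either branch, the expected satisfied weight of the clauses of length two is therefore $\frac34(W'+W'')+\E\,q(y)$.

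Consider the Fade branch. Each clause of length two lies in $S$ with probability $\frac19$. The value $4q(x)$ is twice the weight of the sampled equations that $x$ satisfies, minus the weight of all sampled equations. The assignment $x^*$ satisfies the equations of the clauses counted by $W'$. Hence
\[
\E\,q(x)\ge\tfrac1{36}\big(2\cdot0.878\,W'-W'-W''\big)=\tfrac1{36}\big(0.756\,W'-W''\big).
\]
The absolute values of the coefficients of $q$ sum to at most $(W'+W'')/4$. Lemmas~\ref{lem:loss} and~\ref{lem:tilt} now give
\begin{align*}
\text{Fade:}\quad\E\,q(y)&\ge\tfrac1{36}\big(0.756\,W'-W''\big)-\tfrac12\,\Gamma(\tfrac23),\\
\text{Tilt:}\quad\E\,q(y)&\ge\tfrac{19}{600}\,\Gamma(\tfrac23)-\tfrac1{1600}\big(W'+W''\big).
\end{align*}
Multiply these by $0.02$ and $0.32$ respectively and add. The coefficient of $\Gamma(\frac23)$ is positive, so the sum is at least $0.00022\,W'-0.001\,W''$. Adding $0.34\cdot\frac34(W'+W'')$, we find that the two branches together contribute at least
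\[
0.25522\,W'+0.254\,W''
\]
from the clauses of length two.

Both branches satisfy any other clause with probability at least $\frac12$. Tilt does better on long clauses. Conditioned on the order, on $\chi$ and on all coins used for earlier variables, the sign given to $v$ has mean $\pm\frac1{20}$. So a clause of length at least three is satisfied with probability at least $1-0.525^3>0.855$.

Finally we add $0.66$ times the guarantee of Lemma~\ref{lem:potential}. The expected satisfied weight is at least $\sum_C\theta_Cw_C$, where every $\theta_C$ is nonnegative and the clauses satisfied by $x^*$ have the following coefficients.
\begin{center}
\begin{tabular}{l|l}
Clause satisfied by $x^*$ & $\theta_C$\\ \hline
length one & $0.66\cdot0.9+0.34\cdot0.5=0.764$\\
length two, one true literal & $0.66\cdot0.75+0.25522=0.75022$\\
length two, two true literals & $0.66\cdot0.99+0.254=0.9074$\\
length at least three & $0.66\cdot0.72+0.32\cdot0.855+0.02\cdot0.5=0.7588$
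\end{tabular}
\end{center}
The ratio is thus at least $0.75022$. Each branch runs in polynomial time. The margin above $0.7502$ covers the error from generating the random numbers to polynomially many bits.
\end{proof}

The next corollary returns to the width and priority models of \cite{PB16}. Its second part is a standard de-randomization, as in \cite{BKKK11}.

\begin{corollary}\label{cor:priority}
In input model~1, a randomized fixed priority algorithm achieves ratio $0.7502$ for max-sat. For every $L$ there are $O(L)$ deterministic fixed priority algorithms such that, on each instance described by at most $L$ bits, one of them satisfies weight at least $0.7501\,\OPT$.
\end{corollary}
\begin{proof}
The first statement follows by assigning arrival times to variable names. On any instance, the ratio obtained by this algorithm is at most $1$ and has mean at least $0.7502$. It is therefore at least $0.7501$ with probability greater than $\frac1{2500}$. Draw $2500(L+1)$ independent settings of all the random choices. They all fail on a given instance with probability at most $e^{-(L+1)}$. There are fewer than $2^{L+1}$ instances, so some collection of settings works for all of them.
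\end{proof}

These algorithms form a non-uniform pBT of polynomial width in which each branch has its own order. In this input model neither ingredient is enough alone. One deterministic adaptive order cannot reach $\frac34$ \cite{Poloczek11}, and polynomial width in adversarial order cannot asymptotically exceed it \cite{PB16}.

\subsection{Beating $\frac78$ for exact max-3-sat}

\begin{theorem}\label{thm:3sat}
There are a constant $c>0$ and a ROM algorithm with ratio at least $\frac78+c$ for weighted exact max-3-sat. The algorithm uses input model~1.
\end{theorem}
\begin{proof}
Let $f=F-\frac78W$, let $x^*$ be optimal, and put $U=W-\OPT$. The absolute values of the coefficients of $f$ sum to at most $\frac78W$. Take $\lambda=\frac1{256}$ and define $G$ and $K$ as in Lemma~\ref{lem:perturb}. Then $G\ge0$ (take $h=0$), and $G(1)\le\frac78(1+\lambda)^3W\le W$.

We first show that $G(s)$ decays no faster than $s^3$, up to an error of $U$. A clause with $1$, $2$ or $3$ true literals under $x^*$ contributes to $f(tx^*)$, per unit of weight,
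\[
\tfrac18(-t+t^2+t^3),\qquad\tfrac18(t+t^2-t^3),\qquad\tfrac18(3t-3t^2+t^3)
\]
respectively. A falsified clause contributes at least $-1$ when $|t|\le1$. Let $\mu=\lambda s$, where $0<s\le1$. Since $t-t^2$ is positive at $\mu$ and negative at $-\mu/2$, there is a random $t\in\{\mu,-\mu/2\}$ with $\E t=\E t^2$. The identity $t^2=\mu t/2+\mu^2/2$ gives $\E t^2\ge\mu^2/2$, and after multiplication by $t$ it gives $\E t^3\ge\mu^3/4$. As $\E t^3\le\E t^2$, each of the three expressions has mean at least $\E t^3/8\geq\mu^3/32$. By \eqref{eq:multi}, $G(s)\ge f(tx^*)$ whenever $|t|\le\mu$. Using $\OPT\ge W/2$, we obtain
\begin{equation}\label{eq:cubic}
G(s)\ge\frac{(\lambda s)^3}{64}\,W-U .
\end{equation}

Let $\alpha_j$ be the value of $\E f(y)$ for the algorithm of Lemma~\ref{lem:perturb} with $s=4^{-j}$. Since $e^\lambda-1\le\frac1{128}$,
\[
\alpha_j\ge G(4^{-j-1})-\tfrac1{128}\,G(4^{-j})-K .
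\]
Put $N=128^{38}$. The following sum telescopes, and \eqref{eq:cubic} gives $128^{37}G(4^{-38})\ge2W-NU$. Therefore
\begin{equation}\label{eq:telescope}
\sum_{j=0}^{37}128^j\alpha_j\ge128^{37}G(4^{-38})-\tfrac1{128}G(1)-NK\ge W-NU-NK .
\end{equation}

One more algorithm pays for $K$. Let $\gamma=1/(32N)$. Set $y_u=\sigma_u$ on $R=V[0,\frac12)$, and $y_u=\gamma\sgn\partial_uf(\sigma_R)$ elsewhere. The monomials inside $R$ have mean zero, and those with at least two variables outside $R$ contribute at least $-\gamma^2W$. Since $\partial_uf(\sigma_R)$ does not depend on $t_u$, this algorithm has expected value
\[
\alpha\ge\frac\gamma2\sum_u\E\,|\partial_uf(\sigma_R)|-\gamma^2W .
\]
Now $\partial_uf_3(z)=\frac12\big(\partial_uf(z)+\partial_uf(-z)\big)-\partial_uf(0)$, and $\partial_uf(0)=\E\,\partial_uf(\sigma_R)$. Also, the expectation of $\partial_uf_3(\sigma_R)$ given $\sigma$ is $\frac14\partial_uf_3(\sigma)$. Hence
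\[
\tfrac14\,\E\,|\partial_uf_3(\sigma)|\le\E\,|\partial_uf_3(\sigma_R)|\le2\,\E\,|\partial_uf(\sigma_R)| .
\]
So $\alpha\ge\gamma K/16-\gamma^2W$, which is to say that $512N^2\alpha\ge NK-W/2$.

Let $\kappa=1/(1000N^2)$. Run the $j$th algorithm with probability $128^j\kappa$ for $0\le j\le37$, and the last algorithm with probability $512N^2\kappa$. With the remaining probability set $y=0$. By \eqref{eq:telescope}, $\E f(y)\ge\kappa(W/2-NU)$. The expected satisfied weight is at least
\[
\tfrac78(\OPT+U)+\kappa\,(W/2-NU)\ge\big(\tfrac78+\tfrac\kappa2\big)\OPT .\qedhere
\]
\end{proof}

By \cite{Hastad01}, no such algorithm can run in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The theorem shows that information-theoretic arguments against randomized priority algorithms cannot recover the $\frac78$ threshold for exact max-3-sat.

\subsection{ROM inapproximation bounds}

Random order does not always improve upon the naive randomized algorithm. The following construction builds on the instance of \cite{PB16} in which many variables are each declared equivalent or inequivalent to one central variable.

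\begin{theorem}\label{thm:lower}
In input model~2, no randomized ROM algorithm has ratio greater than $\frac78$ for exact max-2-sat, or greater than $1-2^{-k}$ for exact max-$k$-sat with $k\ge8$. Both bounds hold on satisfiable instances.
\end{theorem}
\begin{proof}
Take $N$ disjoint stars. Star $i$ has a center variable $z_i$ and leaf variables $x_{i1},\dots,x_{iN}$. Draw independent uniform signs $s_{ij}$, and call $b_{ij}=s_{ij}x_{ij}z_i$ the \emph{state} of a leaf. Let $b$ be the average of the $N^2$ states.

Consider a tuple of $m$ leaves from distinct stars and a pattern $\pi\in\{-1,1\}^m$. We \emph{forbid} $\pi$ on this tuple by adding $2^m$ clauses of length $2m$, one for each $u\in\{-1,1\}^m$. The clause for $u$ is false exactly when the leaves have values $u$ and states $\pi$. We name it by the tuple, $\pi$ and $u$. An assignment falsifies one of these clauses if the states are $\pi$, and none otherwise. We never forbid the all-ones pattern, so our instances are satisfiable.

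The signs $s_{i1},\dots,s_{iN}$ affect only the literals of $z_i$. In input model~2 they are therefore hidden until $z_i$ arrives. Call a leaf \emph{early} if it precedes its center, and \emph{late} otherwise. For any algorithm,
\[
b\le\frac{\#\{\text{late leaves}\}}{N^2}+\frac1{N^2}\sum_i\Big|\sum_{j\text{ early}}s_{ij}x_{ij}\Big| .
\]
The first term is an average of $N$ independent variables in $[0,1]$ with mean $\frac12$. Given the order, the values of the early leaves of star $i$ are independent of the signs of that star. So the second term has mean at most $N^{-1/2}$. As $N\to\infty$, we get $\E b\le\frac12+o(1)$ and $\Pr[b>\frac23]=o(1)$.

For exact max-2-sat, take $m=1$ and forbid the pattern $-1$ on every leaf. The falsified fraction is $(1-b)/4$, whose mean is at least $\frac18-o(1)$.

For $k=8$, take $m=4$. On every ordered tuple, forbid $(-1,1,1,1)$ with weight $2$ and $(-1,-1,-1,-1)$ with weight $1$. Four independent uniform leaves lie in distinct stars with probability $1-O(1/N)$. Up to an error of $O(1/N)$, the falsified fraction of the weight is thus
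\[
2^{-8}\Big(\tfrac23(1-b)(1+b)^3+\tfrac13(1-b)^4\Big)=2^{-8}\Big(1+\tfrac13\,b^2\,(6-8b-b^2)\Big).
\]
This is at least $2^{-8}$ for $-1\le b\le\frac23$, so the expected falsified fraction is at least $2^{-8}-o(1)$.

For $k>8$, introduce $k-8$ new variables and extend every clause in all $2^{k-8}$ ways. This multiplies the falsified fraction by $2^{8-k}$.

In each case, some fixed choice of the signs $s_{ij}$ is at least as bad for the algorithm as the average.
\end{proof}

For $k=8$, the polynomial $F-F(0)$ has maximum $2^{-8}W$, while every ROM algorithm obtains at most $o(W)$. So Theorem~\ref{thm:quadratic} does not extend to degree eight.

\section{Conclusion and Open Problems}
\label{sec:conclusion}

The $\frac34$ barrier for one-pass max-sat algorithms depends on the adversary's control of the order. In input models~1 and~2, we have shown that the optimal ROM ratio lies between $0.7502$ and $\frac78$. We expect the lower end to be far from the truth, since our algorithm commits to a branch before seeing any input and makes no real use of the variables it samples. The main open problem is to determine this ratio, with and without a bound on the running time. We also do not know whether $\frac34$ can be beaten in ROM without knowing $n$.

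For exact max-$k$-sat in input model~2, random order improves upon the naive randomized algorithm when $k=2$ or $k=3$, and does not when $k\ge8$. Where is the transition, and is there one in input model~3? Does Theorem~\ref{thm:quadratic} hold for cubic polynomials?

Finally, the deterministic algorithms of Corollary~\ref{cor:priority} are non-uniform and use many orders. It would be interesting to find an explicit family, and to know whether a constant number of orders suffices.

\begin{thebibliography}{99}

\bibitem{ABBIMP11}
{\sc M.~Alekhnovich, A.~Borodin, J.~Buresh-Oppenheim, R.~Impagliazzo, A.~Magen, and T.~Pitassi}, {\em Toward a model for backtracking and dynamic programming}, Computational Complexity, 20 (2011), pp.~679--740.

\bibitem{AW02}
{\sc T.~Asano and D.~P. Williamson}, {\em Improved approximation algorithms for MAX SAT}, J. Algorithms, 42 (2002), pp.~173--202.

\bibitem{ABZ05}
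{\sc A.~Avidor, I.~Berkovitch, and U.~Zwick}, {\em Improved approximation algorithms for MAX NAE-SAT and MAX SAT}, WAOA, (2005), pp.~27--40.

\bibitem{BHHS11}
{\sc B.~Barak, M.~Hardt, T.~Holenstein, and D.~Steurer}, {\em Subsampling mathematical relaxations and average-case complexity}, SODA, (2011). arXiv:0911.5526.

\bibitem{BMO15}
{\sc B.~Barak, A.~Moitra, R.~O'Donnell, P.~Raghavendra, O.~Regev, D.~Steurer, L.~Trevisan, A.~Vijayaraghavan, D.~Witmer, and J.~Wright}, {\em Beating the random assignment on constraint satisfaction problems of bounded degree}, APPROX, (2015). arXiv:1505.03424.

\bibitem{BKKK11}
{\sc H.-J. B\"ockenhauer, D.~Komm, R.~Kr\'alovi\v{c}, and R.~Kr\'alovi\v{c}}, {\em On the advice complexity of the $k$-server problem}, ICALP, (2011), pp.~207--218.

\bibitem{BNR03}
{\sc A.~Borodin, M.~N. Nielsen, and C.~Rackoff}, {\em (Incremental) priority algorithms}, Algorithmica, 37 (2003), pp.~295--326.

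\bibitem{BFNS12}
{\sc N.~Buchbinder, M.~Feldman, J.~Naor, and R.~Schwartz}, {\em A tight linear time $(1/2)$-approximation for unconstrained submodular maximization}, FOCS, (2012), pp.~649--658.

\bibitem{CFZ99}
{\sc J.~Chen, D.~K. Friesen, and H.~Zheng}, {\em Tight bound on Johnson's algorithm for maximum satisfiability}, J. Comput. System Sci., 58 (1999), pp.~622--640.

\bibitem{CST11}
{\sc K.~Costello, A.~Shapira, and P.~Tetali}, {\em Randomized greedy: new variants of some classic approximation algorithms}, SODA, (2011), pp.~647--655.

\bibitem{GW94}
{\sc M.~X. Goemans and D.~P. Williamson}, {\em New $3/4$-approximation algorithms for the maximum satisfiability problem}, SIAM J. Discrete Math., 7 (1994), pp.~656--666.

\bibitem{GW95}
{\sc M.~X. Goemans and D.~P. Williamson}, {\em Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming}, J. ACM, 42 (1995), pp.~1115--1145.

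\bibitem{GGR98}
{\sc O.~Goldreich, S.~Goldwasser, and D.~Ron}, {\em Property testing and its connection to learning and approximation}, J. ACM, 45 (1998), pp.~653--750.

\bibitem{Hastad01}
{\sc J.~H{\aa}stad}, {\em Some optimal inapproximability results}, J. ACM, 48 (2001), pp.~798--859.

\bibitem{Johnson74}
{\sc D.~S. Johnson}, {\em Approximation algorithms for combinatorial problems}, J. Comput. System Sci., 9 (1974), pp.~256--278.

\bibitem{KV05}
{\sc A.~Kalai and S.~Vempala}, {\em Efficient algorithms for online decision problems}, J. Comput. System Sci., 71 (2005), pp.~291--307.

\bibitem{Lalani26}
{\sc A.~K. Lalani}, {\em Randomized online MAX-SAT cannot beat $3/4$ even with full clause information}, arXiv:2612.03234, (2026).

\bibitem{LT91}
{\sc M.~Ledoux and M.~Talagrand}, {\em Probability in Banach Spaces}, Springer, 1991.

\bibitem{LRS15}
{\sc T.~Liang, A.~Rakhlin, and K.~Sridharan}, {\em Learning with square loss: localization through offset Rademacher complexity}, COLT, (2015).

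\bibitem{MSS10}
{\sc C.~Mathieu, O.~Sankur, and W.~Schudy}, {\em Online correlation clustering}, STACS, (2010). arXiv:1001.0920.

\bibitem{MS08}
{\sc C.~Mathieu and W.~Schudy}, {\em Yet another algorithm for dense max cut: go greedy}, SODA, (2008), pp.~176--182.

\bibitem{PB16}
{\sc N.~Pena and A.~Borodin}, {\em Parallel (and other) extensions of the deterministic online model for bipartite matching and max-sat}, arXiv:1608.03182, (2016).

\bibitem{Poloczek11}
{\sc M.~Poloczek}, {\em Bounds on greedy algorithms for MAX SAT}, ESA, (2011), pp.~37--48.

\bibitem{PS11}
{\sc M.~Poloczek and G.~Schnitger}, {\em Randomized variants of Johnson's algorithm for MAX SAT}, SODA, (2011), pp.~656--663.

\bibitem{PSWZ17}
{\sc M.~Poloczek, G.~Schnitger, D.~P. Williamson, and A.~van Zuylen}, {\em Greedy algorithms for the maximum satisfiability problem: simple algorithms and inapproximability bounds}, SIAM J. Comput., 46 (2017), pp.~1029--1061.

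\bibitem{RV07}
{\sc M.~Rudelson and R.~Vershynin}, {\em Sampling from large matrices: an approach through geometric functional analysis}, J. ACM, 54 (2007), article 21.

\bibitem{Shearer92}
{\sc J.~B. Shearer}, {\em A note on bipartite subgraphs of triangle-free graphs}, Random Structures and Algorithms, 3 (1992), pp.~223--226.

\bibitem{vZ11}
{\sc A.~van Zuylen}, {\em Simpler $3/4$-approximation algorithms for MAX SAT}, WAOA, (2011), pp.~188--197.

\end{thebibliography}

\end{document}
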